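\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\torus}{\mathbb{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Reducing spontaneous magnetization to an external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ferromagnetic Ising model on a bounded degree graph has a deterministic
fully polynomial time approximation scheme when the external field is bounded
away from 0. This paper shows that on expanders the field is not needed. It is
enough that the nodes are spontaneously magnetized at a slightly higher
temperature. The theorem contains the positive field result, and it tolerates
small fields and couplings of either sign. It gives a deterministic scheme for
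random regular graphs of any fixed degree at every temperature below the
critical one, where polymer methods need a much lower temperature. The main
tool is an extension of the Lee--Yang theorem in which ferromagnetic couplings
pay for negative fields and for antiferromagnetic couplings.
\end{abstract}

\section{Introduction}

Jerrum and Sinclair~\cite{js} used a Markov chain to approximate the partition
function of the ferromagnetic Ising model on any graph at any temperature.
Whether this can be done without randomness is an open problem. The goal is a
deterministic \emph{fully polynomial time approximation scheme} (fptas), which
achieves relative error $\epsilon$ on $n$ nodes in time polynomial in
$n/\epsilon$.

Huber and Law~\cite{hl} reduced the model to weighted matchings. Together with
the algorithm of Bayati et al.~\cite{bayati}, their reduction gives an fptas
on bounded degree graphs when the external field is bounded away from 0. Liu,
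Sinclair and Srivastava~\cite{lss} reached the same range, and also
hypergraphs, by combining the Lee--Yang theorem~\cite{ly} with the
interpolation method of Barvinok~\cite{barvinok} and Patel and
Regts~\cite{pr}. In both cases the exponent of the running time diverges as
the field tends to 0.

At zero field there is an fptas in the tree uniqueness regime~\cite{zlb},
recently extended to unbounded degrees by Yin and Zhang~\cite{yz}. At low
temperature the known deterministic schemes use convergent cluster expansions,
on lattices~\cite{hpr} and on expanders~\cite{jkp}. These stop well short of
the critical point. On expanders of degree $\Delta$, Jenssen, Keevash and
Perkins~\cite{jkp} need an inverse temperature of order at least
$(\log \Delta)/\Delta$, while the critical value for a random regular graph is
about $1/\Delta$. For \emph{randomized} sampling by Glauber dynamics on random
regular graphs, Paliy and Sohn~\cite{ps} reached order $1/\Delta$, and Galanis
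and \v{S}tefankovi\v{c}~\cite{gs} recently covered the whole low temperature
regime.

The hypothesis of~\cite{hl} is stated as a lower bound on the
``magnetization'', by which is meant the applied field. Here it is replaced by
a lower bound on the expected spins, together with a spectral gap. Both
conditions hold automatically in a positive field. The main result,
Theorem~\ref{THM:main}, gives an fptas for the following zero field models on
bounded degree graphs.
\begin{itemize}
\item Any family of expanders, at every temperature below one at which all
  nodes have long range order.
\item Expanders that locally contain an infinite graph $\mathcal G$, at every
  temperature below the critical temperature of $\mathcal G$.
\item Random $d$-regular graphs, for every $d \geq 3$ and every inverse
  temperature $\beta$ with $(d-1)\tanh\beta > 1$.
\item Any graph with $\beta\lambda_2 \geq 5$, where $\lambda_2$ is the second
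  smallest eigenvalue of the Laplacian.
\end{itemize}
In each case the scheme survives arbitrary perturbations of the fields and
couplings of a small constant size per node. Such perturbations leave the
range of the Jerrum--Sinclair algorithm; on general graphs, fields of mixed
sign already make the problem \#BIS-hard~\cite{gj}. The zero field problem on
graphs with no spectral gap is not resolved here.

Several ingredients come from earlier work. That stronger couplings act like a
field in the ordered phase is the idea behind inequalities of
Lebowitz~\cite{lebowitz}. Lemma~\ref{LEM:imag} is a complex counterpart of the
inequality of Ding, Song and Sun~\cite{dss}, and it uses their induction
scheme. Maximum principle proofs of their inequality appear
in~\cite{abbd,ho}. Treating a coupling as a differential operator in the
fields goes back to Lieb and Sokal~\cite{ls}. The Gaussian integral in
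Section~\ref{SEC:reduction} is the Hubbard--Stratonovich transformation, used
for sampling in~\cite{klr}, for example.

Section~\ref{SEC:models} defines the models, recalls the results that are
needed, and states the main theorem. Section~\ref{SEC:adding} determines a
class of couplings and fields that can be added to a magnetized model without
creating zeros. Section~\ref{SEC:reduction} uses this to reduce the zero field
problem to one with a field, and Section~\ref{SEC:consequences} derives the
four applications above. The appendix contains the interpolation algorithm.

\section{The models}
\label{SEC:models}

\paragraph{The Ising model}
Let $V$ be a set of $n \geq 2$ nodes. The \emph{couplings} form a real
symmetric matrix $J$ with zero diagonal, and the \emph{field} is a vector $h$.
For $\sigma \in \{-1,1\}^V$ put
\[
w_{J,h}(\sigma) = \exp\Big(\sum_{u<v} J_{uv}\sigma_u\sigma_v
   + \sum_u h_u\sigma_u\Big), \qquad
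Z(J,h) = \sum_\sigma w_{J,h}(\sigma),
\]
and write $S = \sum_u \sigma_u$. The graph of $J$ joins $u$ and $v$ when
$J_{uv} \neq 0$. The model is a \emph{ferromagnet} if $J \geq 0$ and
$h \geq 0$. The subgraphs world parameters of~\cite{hl} are then
$\lambda = \tanh J$ and $\mu = \tanh h$. The model on a graph $G$ at inverse
temperature $\beta$ has $J_{uv} = \beta$ on the edges of $G$ and $J_{uv}=0$
elsewhere. Inequalities between vectors or matrices are entrywise, $\one$ is
the all ones vector, and $e_v$ is the indicator vector of $v$.

\paragraph{Magnetization}
The magnetization of $v$ is
\[
m_v(J,h) = \frac{1}{Z(J,h)} \sum_\sigma \sigma_v w_{J,h}(\sigma)
 = \frac{\partial \log Z(J,h)}{\partial h_v}.
\]
This is also defined for complex fields, wherever $Z \neq 0$. For real fields,
expectations under $w_{J,h}/Z$ are written $\langle\cdot\rangle$.

\paragraph{The spectral gap}
For $y \in \mathbb R^V$ with mean $\bar y$, let
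\[
\en_J(y) = \sum_{u<v} J_{uv}(y_u-y_v)^2, \qquad
D(y) = \sum_u (y_u-\bar y)^2 = \frac1n\sum_{u<v}(y_u-y_v)^2 .
\]
The \emph{spectral gap} of $J$ is the largest $\gamma$ such that
$\en_J \geq \gamma D$. For the model on $G$ at inverse temperature $\beta$ it
equals $\beta\lambda_2(G)$.

\subsection{Known results}

Griffiths' inequalities~\cite{fv} say that in a ferromagnet each
$\langle\prod_{u\in A}\sigma_u\rangle$ is nonnegative and is nondecreasing in
every coupling and every field. The other classical input is the following.

\begin{thm}[Lee and Yang~\cite{ly}]
\label{THM:ly}
If $J \geq 0$, the polynomial
$\sum_\sigma w_{J,0}(\sigma)\prod_{u:\sigma_u=-1} z_u$ has no zero with all
$|z_u|<1$. In particular, $Z(J,\zeta) \neq 0$ when $\re\zeta>0$.
\end{thm}

An \emph{$\epsilon$-approximation} of a positive number, for
$0<\epsilon\le 1/2$, is an estimate correct to within a factor
$e^{\pm\epsilon}$. Running times count real arithmetic operations, including
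exponentials and logarithms. The next lemma is the interpolation method
of~\cite{barvinok,pr,lss} with one extra factor in the weights. Its proof is
in the appendix.

\begin{lem}
\label{LEM:interpolate}
Fix $s>0$. Let $J$, $h$, $\rho$ and $t_0$ be real, and let the graph of $J$
have maximum degree at most $\Delta$, where $\Delta \geq 2$. Suppose that
\[
g(t) = \sum_\sigma w_{J,h}(\sigma)\exp\Big(-\frac{\rho S^2}{2n}+tS\Big)
\]
has no zero with $\re t>t_0-s$. Then an $\epsilon$-approximation of $g(t_0)$
can be computed deterministically in time $(n/\epsilon)^{O(\log\Delta)}$. The
implied constant depends only on $s$.
\end{lem}

\subsection{The main result}

A pair $(W,\xi)$ of real couplings and fields, of any signs, is called
\emph{$s$-small} if $|\xi_u|+\sum_v|W_{uv}| \leq s$ for every $u$.

\begin{thm}
\label{THM:main}
Fix $c\in(0,1)$, $\delta\in(0,1]$, $\gamma>0$ and
$0\leq\eta<\delta\gamma c^5/2$. There is an $s>0$ with the following property.
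Let $(J,h)$ be a ferromagnet such that
\begin{equation}
\label{EQN:magnetized}
m_v\big((1-\delta)J,\ (1-\delta)h+\eta\one\big)\geq c
\quad\text{for all } v\in V,
\end{equation}
and suppose that either
\begin{enumerate}
\item[(i)] $h=0$ and $J$ has spectral gap at least $\gamma$, or
\item[(ii)] $\en_J(y)+\sum_u h_uy_u^2\geq\gamma\sum_u y_u^2$ for all
  $y \in \mathbb R^V$.
\end{enumerate}
Then for every $s$-small $(W,\xi)$, an $\epsilon$-approximation of
$Z(J+W,h+\xi)$ can be computed deterministically in time
$(n/\epsilon)^{O(\log\Delta)}$. Here $\Delta\geq2$ bounds the degrees in the
graph of $J+W$, and the implied constant depends only on
$c,\delta,\gamma,\eta$.
\end{thm}

Condition~\eqref{EQN:magnetized} asks for magnetization at a slightly higher
temperature, with a small test field $\eta$ to break the symmetry. The test
field appears only in the hypothesis.

The positive field theorem of~\cite{hl,lss} is a special case. If
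$h\geq h_0\one$ with $h_0>0$, then~(ii) holds on every graph with
$\gamma=h_0$, and~\eqref{EQN:magnetized} holds with $\delta=1/2$, $\eta=0$ and
$c=\tanh(h_0/2)$. Case~(i) supplies the zero field results.

\section{Reductions by adding couplings and fields}
\label{SEC:adding}

The reductions below start from a magnetized ferromagnet and add couplings and
fields of both signs. This section gives a sufficient condition for the result
to keep the Lee--Yang property.

\paragraph{Imaginary fields do not lower the magnetization}
Let $J\geq0$ and $\re\zeta>0$, and omit $J$ from the notation. Split
$Z(\zeta)=Z^++Z^-$ according to the value of $\sigma_v$. Up to the factor
$e^{\zeta_v}$, the term $Z^+$ is the partition function on $V\setminus\{v\}$
with fields $\zeta_u+J_{uv}$, so it is nonzero by Theorem~\ref{THM:ly}. Put
$r_v(\zeta)=Z^-/Z^+$.

Adding $\tau$ to $\zeta_v$ multiplies $r_v$ by $e^{-2\tau}$. By
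Theorem~\ref{THM:ly} this never produces the value $-1$ when $\re\tau\geq0$,
so $|r_v|<1$. Since $m_v=(1-r_v)/(1+r_v)$, minimizing over the imaginary part
of $\zeta_v$ gives
\begin{equation}
\label{EQN:minimum}
\min_{\im\zeta_v}\ \re m_v(\zeta)=\frac{1-|r_v(\zeta)|}{1+|r_v(\zeta)|}>0 .
\end{equation}
This positivity can be made quantitative.

\begin{lem}
\label{LEM:imag}
Let $(J,h)$ be a ferromagnet and let $\re\zeta>0$. Then
$\re m_x(J,h+\zeta)\geq m_x(J,h)$ for every node $x$.
\end{lem}

\begin{proof}
Use induction on the number of nodes, allowing a single node, and then on the
number of nonzero entries of $h$. If $h=0$, the right side is 0 by symmetry,
and~\eqref{EQN:minimum} applies.

Otherwise choose $v$ with $h_v>0$. For $q\in(0,1]$, let $h^q$ be $h$ with
$h_v$ replaced by $-\frac12\log q$. The lemma holds for $h^1$ by induction,
and it will be proved for every $h^q$. Set $r=r_v(h^1+\zeta)$ and
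$r_0=r_v(h^1)>0$. Applying the lemma for $h^1$ at the node $v$ and
using~\eqref{EQN:minimum} gives
\begin{equation}
\label{EQN:ratio}
|r|\leq r_0 .
\end{equation}
This settles the case $x=v$, because
\[
\re m_v(h^q+\zeta)\geq\frac{1-q|r|}{1+q|r|}\geq\frac{1-qr_0}{1+qr_0}=m_v(h^q).
\]

Now let $x\neq v$. Splitting the numerator and the denominator of $m_x$
according to $\sigma_v$ gives, for real $\theta$ and
$\omega=qe^{-2i\theta}$,
\[
m_x(h^q+\zeta+i\theta e_v)=A+\frac{B\omega}{1+r\omega},\qquad
m_x(h^q)=A_0+\frac{B_0q}{1+r_0q},
\]
where $A,B,A_0,B_0$ do not depend on $q$ or $\theta$. Here $A$ and $A_0$ are
the magnetizations of $x$ on $V\setminus\{v\}$ with fields
$h_u+J_{uv}+\zeta_u$ and $h_u+J_{uv}$, respectively. So $\re A\geq A_0$ by
induction on the number of nodes.

As $\theta$ varies, $\omega/(1+r\omega)$ traces the circle with center
$-\bar rq^2/(1-|r|^2q^2)$ and radius $q/(1-|r|^2q^2)$. Choose $p\in[0,1]$ with
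$\re(B\bar r)=(2p-1)|B||r|$. Then
\begin{align*}
\Psi(q)&:=\min_\theta\ \re m_x(h^q+\zeta+i\theta e_v)-m_x(h^q)\\
&\phantom{:}=\re A-A_0
 -|B|q\left(\frac{p}{1-|r|q}+\frac{1-p}{1+|r|q}\right)-\frac{B_0q}{1+r_0q},
\end{align*}
and so
\[
\frac{1+r_0q}{q}\,\Psi(q)=(\re A-A_0)\Big(\frac1q+r_0\Big)
 -|B|\left(p\,\frac{1+r_0q}{1-|r|q}+(1-p)\frac{1+r_0q}{1+|r|q}\right)-B_0 .
\]
By~\eqref{EQN:ratio}, both fractions in the last bracket are nondecreasing in
$q$. Hence the right side is nonincreasing on $(0,1]$. It is nonnegative at
$q=1$, since the lemma holds for $h^1$. Therefore $\Psi(q)\geq0$ for all
$q \in (0,1]$.
\end{proof}

\paragraph{Paying for negative terms with positive couplings}
The next theorem drives everything that follows. Its hypothesis asks that a
weighted Laplacian be positive semidefinite, which is much weaker than asking
each added term to be nonnegative.

\begin{thm}
\label{THM:exchange}
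Let $(J,h)$ be a ferromagnet with $m_u(J,h)\geq c>0$ for all $u$. Let $K$ be
real couplings and $k$ a real field, of any signs, such that
\begin{equation}
\label{EQN:form}
\sum_{u<v}K_{uv}a_ua_v(y_u-y_v)^2+\sum_u k_ua_uy_u^2\geq0
\quad\text{for all } a\in[c,1/c]^V,\ y\in\mathbb R^V .
\end{equation}
Then whenever $\re\zeta>0$,
\[
Z(J+K,h+k+\zeta)\neq0\quad\text{and}\quad
\re m_u(J+K,h+k+\zeta)\geq c\ \text{ for all } u .
\]
\end{thm}

\begin{proof}
Fix $\kappa>0$ and put $c_1=\min_u m_u(J,h+\kappa\one)$. Griffiths'
inequalities and the identity $\partial m_u/\partial h_u=1-m_u^2>0$ give
$c_1>c$. The new terms will be switched on gradually. For $\tau\in[0,1]$ let
\[
Z_\tau(\zeta)=Z(J+\tau K,\ h+2\kappa\one+\tau k+\zeta)
 =e^{\sum_u\zeta_u}P_\tau(z),\qquad z_u=e^{-2\zeta_u},
\]
where $P_\tau$ is a polynomial in $z$. Write
$\partial_u=\partial/\partial\zeta_u$ and
\[
M_u=\partial_u\log Z_\tau=1-\frac{2z_u}{P_\tau}
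   \frac{\partial P_\tau}{\partial z_u}.
\]
Let $\torus$ be the torus on which all $|z_u|=1$, parametrized by
$\zeta=i\theta$ with $\theta$ real.

\emph{Step 1: the derivative at a minimum.}
Suppose that, for some $\tau$, the polynomial $P_\tau$ has no zero on
$\torus$, and $c\leq\re M_u\leq1/c$ on $\torus$ for all $u$. Fix a node $x$
and put $f=M_x$. The claim is that
\begin{equation}
\label{EQN:claim}
\partial_\tau\re f\geq0
\quad\text{at every point where $\re f$ attains its minimum over $\torus$.}
\end{equation}

The definition of $Z_\tau$, together with $\sigma_u^2=1$, gives
\[
\partial_\tau Z_\tau=\sum_{u<v}K_{uv}\partial_u\partial_vZ_\tau
  +\sum_uk_u\partial_uZ_\tau,\qquad \partial_u^2Z_\tau=Z_\tau .
\]
Divide each identity by $Z_\tau$ and apply $\partial_x$. Since
$\partial_xM_u=\partial_uf$, the result is
\begin{align}
\partial_\tau f&=\sum_{u<v}K_{uv}
  \big(\partial_u\partial_vf+M_u\partial_vf+M_v\partial_uf\big)
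  +\sum_uk_u\partial_uf,\label{EQN:flow}\\
\partial_u^2f&=-2M_u\partial_uf .\label{EQN:diagonal}
\end{align}

Evaluate everything at a minimum point, and set $a_u=\re M_u$ and
$b_u=\partial_uf$. The derivative of $\re f$ in $\theta_u$ is $\re(ib_u)$. It
vanishes, so $b_u$ is real. The Hessian of $\re f$ in $\theta$ has entries
$Q_{uv}=-\re\partial_u\partial_vf$, and it is positive semidefinite.
By~\eqref{EQN:diagonal} its diagonal entries are $Q_{uu}=2a_ub_u$. So the
matrix $X_{uv}=Q_{uv}/(2a_ua_v)$ is positive semidefinite, and
$b_u=a_uX_{uu}$. The real part of~\eqref{EQN:flow} now reads
\[
\partial_\tau\re f=\sum_{u<v}K_{uv}a_ua_v(X_{uu}+X_{vv}-2X_{uv})
  +\sum_uk_ua_uX_{uu}.
\]
Write $X$ as a sum of matrices $yy^{\mathsf T}$ and apply~\eqref{EQN:form} to
each one. This proves~\eqref{EQN:claim}.

\emph{Step 2: continuation in $\tau$.}
Call $\tau$ \emph{good} if $P_\tau$ has no zero in the closed unit polydisc
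and $\re M_u\geq c_1$ on $\torus$ for all $u$. The value $\tau=0$ is good, by
Theorem~\ref{THM:ly} and by Lemma~\ref{LEM:imag} applied to
$(J,h+\kappa\one)$.

Replacing $z_u$ by $-z_u$ replaces $M_u$ by $1/M_u$. So at a good $\tau$ we
also have $\re(1/M_u)\geq c_1$ on $\torus$, and hence
\begin{equation}
\label{EQN:twosided}
c_1\leq\re M_u\leq|M_u|\leq1/c_1\quad\text{on }\torus .
\end{equation}
Integrating the derivative of $\log Z_\tau$ along the segment from $0$ to
$i\theta$, where $\theta\in[0,\pi]^V$, gives
$|P_\tau|\geq e^{-\pi n/c_1}Z_\tau(0)$ on $\torus$. By the maximum principle
for $1/P_\tau$, the same bound holds on the closed polydisc. The bound passes
to limits in $\tau$, so the set of good values is closed.

Let $\tau_0<1$ be good. By~\eqref{EQN:twosided} and $c_1>c$, there is a
$\tau_1\in(\tau_0,1]$ such that, throughout $[\tau_0,\tau_1]$, the polynomial
$P_\tau$ has no zero in the closed polydisc and the hypothesis of Step~1
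holds. For a node $x$ and a number $\nu>0$, minimize
$\re M_x+\nu(\tau-\tau_0)$ over $[\tau_0,\tau_1]\times\torus$. A minimum with
$\tau>\tau_0$ would have $\partial_\tau\re M_x\leq-\nu$, which
contradicts~\eqref{EQN:claim}. So the minimum is attained at $\tau_0$, and it
is at least $c_1$. Letting $\nu\to0$ shows that every
$\tau\in[\tau_0,\tau_1]$ is good.

It follows that $\tau=1$ is good. There the functions $M_u$ are holomorphic in
$z$ on a neighborhood of the closed polydisc, so the bound $\re M_u\geq c_1$
extends from $\torus$ to the polydisc. This proves the theorem for
$\re\zeta\geq2\kappa\one$, and $\kappa>0$ was arbitrary.
\end{proof}

\section{Reduction of spontaneous magnetization to a field}
\label{SEC:reduction}

This section proves Theorem~\ref{THM:main}. Since $2\eta<\delta\gamma c^5$, we
can fix $\rho$ and $s>0$ with
\begin{equation}
\label{EQN:constants}
\frac{2\eta}{c}<\rho<\delta\gamma c^4,\qquad
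s=\min\left\{\frac{\delta\gamma c^4-\rho}{2},\
  \frac{c(\rho c-2\eta)}{16}\right\}.
\end{equation}
In both cases Theorem~\ref{THM:exchange} is applied to the ferromagnet
\[
\big((1-\delta)J,\ (1-\delta)h+\eta\one\big),
\]
whose magnetizations are at least $c$ by~\eqref{EQN:magnetized}. The unused
part $\delta J$ of the couplings pays for the negative terms. For
$a\in[c,1/c]^V$, the inequality
$(y_u-y_v)^2\leq2(y_u-\bar y)^2+2(y_v-\bar y)^2$ gives
\begin{equation}
\label{EQN:budget}
\sum_{u<v}(\delta J_{uv}+W_{uv})a_ua_v(y_u-y_v)^2
 \geq\delta c^2\en_J(y)-2sc^{-2}D(y).
\end{equation}

\paragraph{Reduction by subtracting a field}
In case~(ii), take $K=\delta J+W$ and $k=\delta h-\rho\one$.
By~\eqref{EQN:budget} and $D(y)\leq\sum_uy_u^2$, the left side
of~\eqref{EQN:form} is at least
\[
\delta c^2\Big(\en_J(y)+\sum_uh_uy_u^2\Big)-(2s+\rho)c^{-2}\sum_uy_u^2
\geq c^{-2}(\delta\gamma c^4-2s-\rho)\sum_uy_u^2\geq0 .
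\]
Theorem~\ref{THM:exchange} shows that
$Z(J+W,h+(\eta-\rho)\one+\zeta)\neq0$ for $\re\zeta>0$. Since
$\rho-\eta\geq16s$ and $|\xi_u|\leq s$, it follows that
$Z(J+W,h+\xi+t\one)\neq0$ for $\re t>-s$. Lemma~\ref{LEM:interpolate}, with
$t_0=0$ and with its parameter $\rho$ set to 0, completes this case.

\paragraph{Reduction by subtracting a mean field interaction}
In case~(i) no field can be subtracted, because~\eqref{EQN:form} would fail
for constant $y$. Instead a coupling $\rho/n$ is subtracted from every pair of
nodes, and then restored by a Gaussian integral. Let $Z_*=Z(J+W,\xi)$ be the
quantity to be approximated, and define
\[
Y(\zeta)=\sum_\sigma w_{J+W,\zeta}(\sigma)\,e^{-\rho S^2/2n},\qquad
F(t)=e^{-nt^2/2\rho}\,Y(\xi+t\one).
\]
Completing the square gives, for real $t$,
\begin{equation}
\label{EQN:mixture}
F(t)=\sum_\sigma w_{J+W,\xi}(\sigma)
  \exp\Big(-\frac{n}{2\rho}\Big(t-\frac{\rho S}{n}\Big)^2\Big).
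\end{equation}
Consequently
\begin{equation}
\label{EQN:integral}
Z_*=\sqrt{\frac{n}{2\pi\rho}}\int_{-\infty}^\infty F(t)\,dt
\qquad\text{and}\qquad F(t)\leq Z_* .
\end{equation}
The variable $t$ acts as an external field. The next lemma shows that $Y$ can
be handled like a ferromagnet once $|t|$ exceeds $\eta + 2s$, and that smaller
values of $|t|$ contribute almost nothing.

\begin{lem}
\label{LEM:field}
In case (i) of Theorem~\ref{THM:main} the following hold.
\begin{enumerate}
\item[(a)] $Y(\zeta)\neq0$ whenever $\re\zeta>\eta\one$.
\item[(b)] $F(t)\leq e^{-4sn}Z_*$ for all real $t$ with $|t|\leq\eta+2s$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $K_{uv}=\delta J_{uv}+W_{uv}-\rho/n$ for $u\neq v$, and take $k=0$.
By~\eqref{EQN:budget} and the spectral gap, the left side of~\eqref{EQN:form}
is at least
\[
\delta c^2\en_J(y)-(2s+\rho)c^{-2}D(y)
 \geq c^{-2}(\delta\gamma c^4-2s-\rho)D(y)\geq0 .
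\]
Since $S^2=n+2\sum_{u<v}\sigma_u\sigma_v$, we have
$Y(\zeta)=e^{-\rho/2}Z((1-\delta)J+K,\zeta)$. So
Theorem~\ref{THM:exchange} gives~(a). It also gives
\begin{equation}
\label{EQN:slope}
\frac{d}{dt}\log Y(t\one)\geq cn\qquad\text{for real } t>\eta .
\end{equation}

For~(b), note that $Y(t\one)$ is an even convex function of real $t$, so it is
at most $Y(\eta\one)$ on $[-\eta,\eta]$. Changing each real field by at most
$b$ changes $\log Y$ by at most $bn$. Hence
\[
F(t)\leq Y(\xi+t\one)\leq e^{3sn}Y(\eta\one)
\qquad\text{for } |t|\leq\eta+2s .
\]
On the other hand $\rho c>\eta$, so~\eqref{EQN:integral}, \eqref{EQN:slope}
and~\eqref{EQN:constants} give
\begin{align*}
Z_*\geq F(\rho c)
&\geq\exp\Big(n\Big[-\frac{\rho c^2}{2}-s+c(\rho c-\eta)\Big]\Big)Y(\eta\one)\\
&=\exp\Big(n\Big[\frac{c(\rho c-2\eta)}{2}-s\Big]\Big)Y(\eta\one)
\geq e^{7sn}Y(\eta\one).
\end{align*}
The two bounds together prove~(b).
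\end{proof}

\paragraph{The algorithm}
Let $T=\eta+2s+\rho+\sqrt{2\rho}$ and $I=\{t:\eta+2s\leq|t|\leq T\}$.
By~\eqref{EQN:mixture}, the probability density proportional to $F$ is a
mixture of normal densities with variance $\rho/n$ and means in
$[-\rho,\rho]$. Its mass outside $[-T,T]$ is therefore at most $2e^{-n}$. With
Lemma~\ref{LEM:field}(b), the fraction of the integral~\eqref{EQN:integral}
that lies outside $I$ is at most
\[
2e^{-n}+2(\eta+2s)\sqrt{\frac{n}{2\pi\rho}}\;e^{-4sn}.
\]
If this exceeds $\epsilon/10$, then $n=O(\log(1/\epsilon))$, and $Z_*$ is
found by summing over all $2^n$ configurations.

Otherwise it suffices to integrate over $I$. On $[-T,T]$ we have
$|(\log F)'|\leq n(1+T/\rho)$. So a Riemann sum with $O(n/\epsilon)$ points of
$I$ is an $(\epsilon/10)$-approximation of $\int_IF$.

It remains to evaluate $F$ at each of these points $t_0$. Reversing all spins
gives $Y(\xi+t_0\one)=Y(\pm\xi+|t_0|\one)$, where the sign is that of $t_0$.
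By Lemma~\ref{LEM:field}(a), the function $t\mapsto Y(\pm\xi+t\one)$ has no
zero with $\re t>|t_0|-s$. Lemma~\ref{LEM:interpolate}, applied to the
couplings $J+W$ and the field $\pm\xi$, gives an
$(\epsilon/10)$-approximation of $F(t_0)$ in time
$(n/\epsilon)^{O(\log\Delta)}$. All terms of the Riemann sum are positive, so
the three errors combine to give an $\epsilon$-approximation of $Z_*$. This
completes the proof of Theorem~\ref{THM:main}. \qed

\section{Consequences of the reduction}
\label{SEC:consequences}

Say that a family of zero field models has a \emph{robust fptas} if there is
an $s>0$ such that, for every fixed degree bound, the $s$-small perturbations
of its members have an fptas. This includes the unperturbed models of bounded
degree. Each result below checks the hypotheses of case~(i).

\begin{cor}
\label{COR:explicit}
The zero field ferromagnets with spectral gap at least $5$ have a robust
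fptas.
\end{cor}

\begin{proof}
Take $\delta=1$, $\gamma=5$, $c=0.95$ and $\eta=\frac12\log39$. The spins
in~\eqref{EQN:magnetized} are then independent, with magnetization
$\tanh\eta=c$. Also $2\eta<3.67<3.86<5c^5$.
\end{proof}

For graphs with $\lambda_2=\Omega(\Delta)$ this is the condition
$\beta\geq C/\Delta$, which removes the factor $\log\Delta$ from the range
in~\cite{jkp}. The remaining corollaries go all the way to the phase
transition.

\begin{cor}
\label{COR:order}
Fix $\beta>\beta_0>0$ and $c_0,\gamma_0>0$. Consider the graphs with
$\lambda_2\geq\gamma_0$ whose zero field model at inverse temperature
$\beta_0$ satisfies $\frac1n\sum_u\langle\sigma_u\sigma_v\rangle\geq c_0$ for
every node $v$. Their zero field models at inverse temperature $\beta$ have a
robust fptas.
\end{cor}

\begin{proof}
Let $c=c_0/\cosh1$, $1-\delta=\beta_0/\beta$, $\gamma=\beta\gamma_0$ and
$\eta=\delta\gamma c^5/4$. Graphs with $n<1/\eta$ are handled by enumeration.
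For the others, take expectations at $\beta_0$ and zero field. Spin reversal
symmetry and Griffiths' inequalities give
\[
m_v((1-\delta)J,\eta\one)\geq m_v((1-\delta)J,\one/n)
=\frac{\langle\sigma_v\sinh(S/n)\rangle}{\langle\cosh(S/n)\rangle}
\geq\frac{\langle\sigma_vS/n\rangle}{\cosh1}\geq c. \qedhere
\]
\end{proof}

On a vertex transitive graph this hypothesis is the usual definition of long
range order, $\langle S^2\rangle\geq c_0n^2$.

Since $\eta$ is a positive constant, condition~\eqref{EQN:magnetized} can also
be verified locally. Let $\mathcal G$ be an infinite connected graph of
bounded degree with a root $o$, and let $\mathcal G_R$ be the ball of radius
$R$ about $o$. Let $m^+(\beta)$ be the limit as $R\to\infty$ of the
magnetization of $o$ in $\mathcal G_R$, at zero field, with all spins outside
the ball fixed to $+1$. The critical point is
$\beta_c(\mathcal G)=\inf\{\beta:m^+(\beta)>0\}$.

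\begin{cor}
\label{COR:local}
Fix $\beta>\beta_c(\mathcal G)$ and $\gamma_0>0$. There is an $R$ with the
following property. Consider the graphs with $\lambda_2\geq\gamma_0$ in which
every node is the root of a subgraph isomorphic to $\mathcal G_R$. Their zero
field models at inverse temperature $\beta$ have a robust fptas.
\end{cor}

\begin{proof}
Choose $\beta_0$ with $\beta_c(\mathcal G)<\beta_0<\beta$. Put
$c=m^+(\beta_0)/2$, and define $\delta,\gamma,\eta$ as in the previous proof.
Let $f_R(t)$ and $f_R^+(t)$ be the magnetizations of $o$ in $\mathcal G_R$ at
inverse temperature $\beta_0$ and uniform field $t$, with free and plus
boundary conditions respectively.

The two sequences have the same limit for every $t>0$, by the following
standard argument. They converge for real $t>0$ by Griffiths' inequalities.
By~\eqref{EQN:minimum} they are holomorphic with positive real part on
$\re t>0$, so by Vitali's theorem the limits are holomorphic there. The limits
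agree for large real $t$ by Dobrushin's uniqueness theorem~\cite{fv}, and so
they agree everywhere.

Thus $\lim_Rf_R(\eta)=\lim_Rf_R^+(\eta)\geq m^+(\beta_0)=2c$. Choose $R$ with
$f_R(\eta)\geq c$. Deleting edges can only lower the magnetization,
so~\eqref{EQN:magnetized} holds at every node.
\end{proof}

\begin{cor}
\label{COR:random}
Let $d\geq3$ and $(d-1)\tanh\beta>1$. There is a family of $d$-regular graphs
that contains a uniformly random $d$-regular graph on $n$ nodes with
probability $1-o(1)$, and whose zero field models at inverse temperature
$\beta$ have a robust fptas.
\end{cor}

\begin{proof}
Let $\mathcal G$ be the tree in which the root has one child and every other
node has $d-1$ children. Its critical point satisfies
$(d-1)\tanh\beta_c=1$~\cite{lyons}. Take $\gamma_0=(d-2\sqrt{d-1})/2$, and
take $R$ from Corollary~\ref{COR:local}. By Friedman's
theorem~\cite{friedman}, $\lambda_2\geq\gamma_0$ with probability $1-o(1)$.

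The expected number of subgraphs of bounded size with more edges than nodes is
$O(1/n)$. So with probability $1-o(1)$ every ball of radius $R$ contains at
most one cycle. A breadth first search tree of the ball about $v$ then omits
at most one edge, and this edge touches at most two of the $d$ branches at
$v$. Any other branch, together with $v$, is a copy of $\mathcal G_R$.
\end{proof}

For $(d-1)\tanh\beta<1$ an fptas was already known~\cite{zlb}. So the zero
field ferromagnet on a random regular graph has an fptas at every noncritical
temperature.

\section{Appendix}

The proof of Lemma~\ref{LEM:interpolate} follows~\cite{barvinok,pr,lss}. The
only point to check is that the factor $e^{-\rho S^2/2n}$, which couples every
pair of nodes, does not affect the running time.

\begin{proof}[Proof of Lemma~\ref{LEM:interpolate}]
Index a configuration by its set $A$ of minus spins. Its weight relative to
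the all plus configuration is
\[
w(A)=\exp\Big(-2\sum_{u\in A,\,v\in V\setminus A}J_{uv}
   -2\sum_{u\in A}h_u\Big).
\]
For $U\subseteq V$ put $P_U(z)=\sum_{A\subseteq U}w(A)z^{|A|}$. Since
$S^2=n^2-4|A|(n-|A|)$,
\[
g(t)=w_{J,h}(\one)\,e^{nt-\rho n/2}\,p(e^{-2t}),\qquad
[z^j]\,p=e^{2\rho j(n-j)/n}\,[z^j]\,P_V ,
\]
where $[z^j]$ denotes the coefficient of $z^j$.

The polynomial $p$ has degree $n$ and $p(0)=1$. Put $z_0=e^{-2t_0}$. By
hypothesis its roots $z_i$ satisfy $|z_0/z_i|\leq e^{-2s}$. Truncating the
series $\log p(z)=\sum_i\log(1-z/z_i)$ after degree $\ell$ therefore gives an
error of at most $ne^{-2s\ell}/(1-e^{-2s})$ at $z_0$. This is at most
$\epsilon$ for some $\ell=O(\log(n/\epsilon))$.

The coefficients of $\log p$ up to degree $\ell$ can be found in time
polynomial in $\ell$ from those of $p$. These come from the coefficients of
$P_V$, which in turn come from those of $\log P_V$. To find the latter, use
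M\"obius inversion of formal power series:
\[
\log P_V=\sum_{\emptyset\neq H\subseteq V}\phi_H,\qquad
\phi_H=\sum_{U\subseteq H}(-1)^{|H\setminus U|}\log P_U .
\]
If each node is given its own variable, then $\phi_H$ collects the monomials
of $\log P_V$ whose set of variables is exactly $H$. So $\phi_H$ is divisible
by $z^{|H|}$. If $H$ is the union of two disjoint nonempty sets $H_1$ and
$H_2$ with no edge between them, then $P_U=P_{U\cap H_1}P_{U\cap H_2}$ for all
$U \subseteq H$, and the alternating sum vanishes.

Thus only connected sets $H$ with at most $\ell$ nodes contribute. Each is the
node set of a walk of length less than $2\ell$, so they can all be listed in
time $n\Delta^{O(\ell)}$. For each of them, $\phi_H$ can be computed up to
degree $\ell$ in time $\Delta^{O(\ell)}$. The total time is
$n\Delta^{O(\ell)}=(n/\epsilon)^{O(\log\Delta)}$.
\end{proof}

\end{document}
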